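# The number of environments needed for source recovery in nonlinear ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear independent component analysis (ICA) seeks $n$ latent sources that are independent given some complementary data. Sasaki and Takenouchi (2022) showed that density ratio estimation recovers the sources when the complementary data have dimension at least $2n$, or at least $n$ for a restricted class of densities. The best general condition we know of asks instead for $2n+1$ values of the complementary data, called environments. This paper determines how many environments are needed. For generic smooth source densities and an arbitrary $C^1$ invertible mixing, we prove that $n+1$ environments identify the sources, and that $n+2$ suffice when only the density ratio is fitted. Both numbers are optimal, and no smooth model at all is identifiable from fewer than $n$ environments. We also give explicit conditions. They show that almost every Gaussian model with $n\ge3$ is identifiable from $n+1$ environments, and that the usual assumption of variability can be weakened to one that needs only $n+3$.

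## 1 Introduction

A basic question in unsupervised representation learning is whether the data determine the representation. Nonlinear ICA makes the question precise: the data are an unknown invertible function of $n$ latent sources, and the sources are to be recovered. Independence of the sources is not enough (Hyvärinen and Pajunen, 1999). Recovery becomes possible when the source distribution changes with an observed variable $u$ and the sources are independent given $u$ (Hyvärinen and Morioka, 2016, 2017; Hyvärinen et al., 2019). We call $u$ the *complementary data* and each of its values an *environment*.

Existing theorems ask a good deal of $u$. The assumption of variability of Hyvärinen et al. (2019) needs $2n+1$ environments. Sasaki and Takenouchi (2022), abbreviated ST below, differentiate with respect to $u$. They need its dimension $D_{\mathrm u}$ to be at least $2n$, or at least $n$ when the densities have a special form. Teshima et al. (2020) conjectured that the requirement of $2n+1$ environments could be relaxed. To our knowledge, smaller numbers have been obtained only for special source families, special interventions or restricted mixing functions.

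This paper finds the exact number for generic sources. It is $n+1$ if the learned components are required to be conditionally independent, and $n+2$ if they are only required to fit the density ratio. The dimension of $u$ plays no part, since a scalar label is enough. Beyond these bounds, we show that the fewest environments from which any smooth model can be identified is exactly $n$ when $n\ge3$.

A result about generic densities says nothing about a given parametric family, so we add two explicit criteria. One covers Gaussian sources with $n+1$ environments. The other covers general sources and contains the assumption of variability as a special case.

Section 2 sets up the problem and reviews earlier conditions. Section 3 states the results, and Section 4 concludes. Proofs are in the appendices.

## 2 Problem formulation and background

**Table 1:** Notation.

| Symbol | Meaning |
|---|---|
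| $n\ge2$ | Number of sources ($D_{\mathrm x}$ in ST) |
| $m+1$ | Number of environments |
| $f,\ h$ | Mixing and representation functions |
| $T=h\circ f$ | Map from the sources $s$ to the learned components $z$ |
| $p_e,\ \tilde p_e$ | Densities of $s$ and $z$ in environment $e$ |
| $L$ | Vector of log-density ratios |

### 2.1 Problem formulation

The data are $x=f(s)$, where

$$\log p(s|u)=\sum_{i=1}^n q_i(s_i,u)-\log Z(u),\qquad s\in\mathbb R^n. \tag{1}$$

Throughout, $f$ and every representation function $h$ are $C^1$-diffeomorphisms of $\mathbb R^n$. Except in Theorem 5, $u$ takes the values $e=0,\dots,m$, and we write $q_{ei}=q_i(\cdot,e)$. The model is *smooth* if all $q_{ei}$ are $C^\infty$.

We call $h$ an *independent solution* if $h_1(x),\dots,h_n(x)$ are independent in every environment. We call it a *ratio solution* if there are functions $\psi_j,a,b$ such that, for all $x$ and $u$,

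$$\log\frac{p(x,u)}{p(x)p(u)}=\sum_{j=1}^n\psi_j(h_j(x),u)+a(x)+b(u). \tag{2}$$

Both density ratio equations that ST use for nonlinear ICA are special cases of (2).

The map $T=h\circ f$ is *trivial* if it is a permutation followed by elementwise invertible functions. The model is *identifiable* if $T$ is trivial for every independent solution. It is *ratio-identifiable* if $T$ is trivial for every ratio solution.

Call a function on $\mathbb R^n$ *additive* if it is a sum of functions of single coordinates. The summands are then as regular as the function itself. Put

$$L(s)=\Big(\log\frac{p_e(s)}{p_0(s)}\Big)_{e=1}^m=\sum_{i=1}^n\gamma_i(s_i)+\text{const},\qquad \gamma_i=(q_{ei}-q_{0i})_{e=1}^m .$$

We use three elementary facts.

**(F1)** *$h$ is a ratio solution if and only if $L\circ T^{-1}$ is additive.* For one direction, subtract (2) at $u=0$ from (2) at $u=e$. For the other, take $a(x)=\log(p(x|0)/p(x))$.

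**(F2)** *$h$ is an independent solution if and only if $L\circ T^{-1}$ and $\log\tilde p_0$ are both additive.* Indeed, $\tilde p_e=(p_e\circ T^{-1})|\det DT^{-1}|$ is positive and continuous, so independence means that $\log \tilde p_e$ is additive. Moreover, $\log\tilde p_e-\log\tilde p_0=L_e\circ T^{-1}$.

**(F3)** *If $DT$ is monomial on a dense set, then $T$ is trivial.* Here a monomial matrix has exactly one nonzero entry in each row and column. By continuity and invertibility, $DT$ is monomial everywhere. Its pattern is locally constant, and hence constant.

Ratio-identifiability therefore implies identifiability. Neither property depends on $f$, and both persist when environments are added.

### 2.2 Existing recovery conditions

Let primes denote derivatives in $s_i$. The assumption of variability (Hyvärinen et al., 2019, Theorem 1) amounts to the linear independence, for every $s$, of the $2n+1$ functions of $u$

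$$1,\quad q_1'(s_1,u),\dots,q_n'(s_n,u),\quad q_1''(s_1,u),\dots,q_n''(s_n,u). \tag{3}$$

It implies ratio-identifiability. Proposition 2 of ST assumes that the $u$-gradients of the last $2n$ functions are independent at one point, which forces $D_{\mathrm u}\ge2n$. Their Theorem 3 lowers this to $D_{\mathrm u}\ge n$ when each $q_i$ and each $\psi_i$ depends on $u$ through one scalar function. It uses $u$-gradients at two points.

The count $2n+1$ recurs in later work. Khemakhem et al. (2020) use $nK+1$ environments for exponential families of order $K$, which is $2n+1$ for Gaussians with varying means and variances. Sun et al. (2024) use $2n+1$ for componentwise recovery, and obtain recovery of a subspace from $n+1$. Lachapelle et al. (2023) use an analogous rank condition for additive decoders.

Fewer environments are known to suffice under additional structure. Examples are exponential families of order one (Hyvärinen and Morioka, 2016; Khemakhem et al., 2020), interventions with known targets (Liang et al., 2023), sparse Jacobians (Zheng et al., 2022) and triangular Jacobians (Montagna and Locatello, 2026). Our main theorem assumes none of these.

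## 3 Source recovery with the fewest environments

**Table 2:** Summary of the results for smooth models.

| Environments | Identifiable | Ratio-identifiable |
|---|---|---|
| at most $n-1$ | no model | no model |
| $n$ | some models ($n\ge3$), but not generically | no model |
| $n+1$ | **generic models** | some models, but not generically |
| at least $n+2$ | generic models | **generic models** |

### 3.1 Generic sources

Some models must be excluded however many environments there are, because the environments could all coincide. For a smooth model, let

$$J^K_q(s)=\big(q_{ei}^{(k)}(s_i)\big)_{0\le e\le m,\ 1\le i\le n,\ 1\le k\le K}.$$

We say that a property holds for *generic* models if there are an order $K$ and a nonzero real polynomial $P$ such that it holds for every smooth model satisfying

$$P(J_q^K(s))\ne0\quad\text{for a dense set of }s\in\mathbb R^n. \tag{4}$$

The assumption of variability with $2n+1$ environments is also the nonvanishing of such a polynomial, namely a determinant with $K=2$.

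**Theorem 1.** *Let $n\ge2$ and $N=(2n+1)(5n+1)$. There are nonzero polynomials $P_1$ and $P_0$, depending only on $n$, with the following property. Assume:*

- *(A1) The sources follow (1), and the model is smooth.*
- *(A2) The mixing and representation functions are $C^1$-diffeomorphisms of $\mathbb R^n$.*

*Then:*

1. *If there are $n+1$ environments and $P_1(J_q^{N+1}(s))\neq0$ for a dense set of $s$, the model is identifiable.*
2. *If there are $n+2$ environments and $P_0(J_q^{N+1}(s))\neq0$ for a dense set of $s$, the model is ratio-identifiable.*

Appendix A contains the proof. Part 2 reaches the conclusion of Theorem 3 of ST with no condition on $D_{\mathrm u}$, no derivatives in $u$, and no special form for $q_i$ or $\psi_i$. Their nondegeneracy assumptions are replaced by (4).

**How mild the condition is:** Start from *any* smooth model $q$ and consider the bounded perturbations

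$$q^\theta_{ei}(t)=q_{ei}(t)+\exp(-t^2)\sum_{k=0}^{K}\theta_{eik}t^k. \tag{5}$$

For fixed $s$, the map $\theta\mapsto J^K_{q^\theta}(s)$ is affine and onto. Hence $P(J^K_{q^\theta}(s))\ne0$ for almost every $\theta$. By Fubini's theorem, $q^\theta$ satisfies (4) for almost every $\theta$.

There is also a sufficient condition that does not mention $P$. Suppose that, for each $i$, the functions $q_{ei}^{(k)}$ with $0\le e\le m$ and $1\le k\le K$ satisfy no nonzero polynomial relation on any interval. If $P(J^K_q(s))$ vanished on a box, then varying one coordinate at a time would give $P=0$. So (4) holds.

**Idea of the proof:** Use $n$ log-density ratios as local coordinates. In these coordinates one further function is observed, either the log-density in environment $0$ or another log-ratio. Each solution builds this function from $n$ curves. At a generic model, every infinitesimal deformation of a second solution must be matched by a deformation of the true one. A dimension count shows that this forces the two solutions to have the same coordinate directions.

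The comparison of tangent spaces is borrowed from work on generic identifiability of tensors (Chiantini and Ciliberto, 2002; Chiantini and Ottaviani, 2012). The local problem behind part 2 concerns hypersurfaces that are sums of curves in two ways. That these are exceptional, under general position hypotheses, is the classical theorem of Lie and Wirtinger (see Little, 1983). Our proof does not use that theorem, and it also handles the Jacobian term that arises in part 1.

### 3.2 Optimality

**Proposition 2.** *For smooth models, the following hold.*

- *(a) With at most $n-1$ environments no model is identifiable. With at most $n$, no model is ratio-identifiable.*
- *(b) With $n$ environments, a model is not identifiable if $\max_{B}\xi\cdot L>\max_{\partial B}\xi\cdot L$ for some vector $\xi$ and some closed ball $B$.*
- *(c) With $n+1$ environments, a model is not ratio-identifiable if $L$ is a diffeomorphism of $\mathbb R^n$.*

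*Consequently, generic identifiability fails with fewer than $n+1$ environments, and generic ratio-identifiability fails with fewer than $n+2$.*

The proof, in Appendix B, uses measure-preserving flows. These are a familiar source of spurious solutions in ICA (Hyvärinen and Pajunen, 1999; Buchholz et al., 2022). The hypothesis in (b) holds, for example, for Gaussian sources when all variances in one environment are smaller than the corresponding variances in another.

### 3.3 Explicit recovery conditions

**Gaussian sources:** Let $s_i$ have mean $\mu_{ei}$ and variance $\sigma_{ei}^2$ in environment $e$. Then $\gamma_i(t)=\alpha_it+\beta_it^2/2+\text{const}$, where

$$\alpha_i=\Big(\frac{\mu_{ei}}{\sigma_{ei}^2}-\frac{\mu_{0i}}{\sigma_{0i}^2}\Big)_{e=1}^m,\qquad \beta_i=\Big(\frac1{\sigma_{0i}^2}-\frac1{\sigma_{ei}^2}\Big)_{e=1}^m .$$

**Theorem 3.** *For Gaussian sources, assume:*

- *(B1) The vectors $\beta_1,\dots,\beta_n$ are linearly independent.*
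- *(B2) $\beta_k\notin\operatorname{span}(\alpha_i,\beta_i)$ whenever $k\ne i$.*

*Then the model is ratio-identifiable. In particular, for $n\ge3$ and $n+1$ environments, it is ratio-identifiable for almost all means and variances.*

The learned components are not assumed to be Gaussian. By Proposition 2(b), an open set of Gaussian models with $n$ environments is not identifiable, so $n+1$ is optimal here too. Special models can do with one environment less, which shows that Proposition 2(a) is sharp.

**Proposition 4.** *For every $n\ge3$ there is an identifiable Gaussian model with $n$ environments.*

Both statements are proved in Appendix C.

**A weaker assumption of variability:** For general sources, the second derivatives in (3) need only be independent two at a time.

**Theorem 5.** *Let $u$ range over any set, and assume:*

- *(C1) The sources follow (1), and each $q_i(\cdot,u)$ is $C^2$.*
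- *(C2) For a dense set of $s$ and all $i\ne j$, the following $n+3$ functions of $u$ are linearly independent:*
$$1,\quad q_1'(s_1,u),\dots,q_n'(s_n,u),\quad q_i''(s_i,u),\quad q_j''(s_j,u).$$

*Then the model is ratio-identifiable.*

The proof, in Appendix D, ends with the standard uniqueness argument for joint diagonalization (Belouchrani et al., 1997; Hyvärinen and Morioka, 2017). Assumption (C2) follows from the assumption of variability, and also from the rank assumption in Proposition 2 of ST.

Suppose the $q_i$ are jointly analytic, $u$ ranges over a connected open set, and the functions (3) are independent at one point $s$. Then almost every choice of $n+3$ environments satisfies (C2), because each determinant involved is a nonzero analytic function of $(s,u_0,\dots,u_{n+2})$.

As an example, take $q_i=-\log\cosh(s_i-w_iu)$ with scalar $u$ and all $w_i\ne0$. This is the model in the dimensionality experiment of ST, with $D_{\mathrm u}=1$. As functions of complex $u$, $q_i'$ has simple poles and $q_i''$ has double poles, all with real part $s_i/w_i$. So the functions (3) are independent whenever these $n$ real parts are distinct, and the model is ratio-identifiable. The dependence on $D_{\mathrm u}$ seen in that experiment is thus not a failure of identifiability of the source model.

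## 4 Conclusion

Generic nonlinear ICA models need exactly $n+1$ environments for identifiability, and exactly $n+2$ for recovery from the density ratio alone. For Gaussian sources with $n\ge3$, the number $n+1$ is attained under explicit conditions. The polynomials in Theorem 1 are obtained by elimination, and we have no closed form for them. All results concern exact solutions at the population level. How the number of environments affects sample complexity is left open.

## Appendix A. Proof of Theorem 1

We treat both parts at once, with $\kappa=1$ for part 1 and $\kappa=0$ for part 2.

A *presentation* is a family $\omega=(c_i,\phi_i)_{i=1}^n$ of germs at $0\in\mathbb R$, all vanishing at $0$. Each $c_i$ is $C^1$ with values in $\mathbb R^n$, each $\phi_i$ is continuous and real-valued, and

$$\Delta:=\det(c_1'(0),\dots,c_n'(0))\ne0.$$

The map $Y(s)=\sum_ic_i(s_i)$ is a local diffeomorphism, so the equation

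$$F_\omega(Y(s))=\sum_{i=1}^n\phi_i(s_i)-\kappa\log\frac{\det DY(s)}{\Delta} \tag{6}$$

defines a germ $F_\omega$ at $0\in\mathbb R^n$. A *reparametrization* replaces $(c_i,\phi_i)$ by

$$\big(c_i\circ\tau_i,\ \ \phi_i\circ\tau_i+\kappa\log(\tau_i'/\tau_i'(0))\big),$$

where each $\tau_i$ is a local $C^1$-diffeomorphism fixing $0$. It leaves $F_\omega$ unchanged and rescales the columns of $DY(0)$.

Let $\Omega$ be the set of presentations by polynomials of degree at most $N+1$. It is the subset $\{\Delta\ne0\}$ of $\mathbb R^{n(n+1)(N+1)}$. For $\omega\in\Omega$, let $\Phi(\omega)$ be the Taylor polynomial of $F_\omega$ of degree $N$. By the chain rule, the coefficients of $\Phi(\omega)$ are polynomials in $\omega$ and $1/\Delta$. For any smooth presentation, the Taylor polynomial of $F_\omega$ of degree $N$ is obtained by truncating $\omega$ at degree $N+1$ and applying $\Phi$.

Three lemmas are needed.

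**Lemma 6.** *Suppose that $F=F_\omega$ is smooth, that $D^2F(0)$ is nonsingular, and that $D^3F(0)[v,v,\cdot]\ne0$ for every $v\neq0$. Then some reparametrization of $\omega$ is smooth.*

**Lemma 7.** *There is a nonzero polynomial $P_*$ such that, for $\omega,\tilde\omega\in\Omega$ with $P_*(\omega)\ne0$ and $\Phi(\tilde\omega)=\Phi(\omega)$,*
$$\operatorname{Im}d\Phi_{\tilde\omega}\subseteq\operatorname{Im}d\Phi_\omega .$$

**Lemma 8.** *Let $r\ge1$ and $N=r(2r+n-1)$. Work in $\mathbb R[s_1,\dots,s_n]/\mathfrak m^{N+1}$, where $\mathfrak m=(s_1,\dots,s_n)$. For arbitrary elements $g_{il}$, put*
$$W=\sum_{i=1}^n\sum_{l=1}^r g_{il}\,\mathbb R[s_i].$$
*If $\zeta\in\mathfrak m$ and $1,\zeta,\dots,\zeta^N\in W$, then the linear part of $\zeta$ involves at most one variable.*

For $r=2n+1$, the number $N$ in Lemma 8 is the one in Theorem 1.

### A.1 Main proof

**Step 1: the polynomial.** Consider $\det D^2F_\omega(0)$ and the resultant of the $n$ quadratic forms $v\mapsto\partial_k\partial_v^2F_\omega(0)$, $k=1,\dots,n$. The resultant is a polynomial in the coefficients of the forms, and it vanishes exactly when they have a common nonzero complex root.

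Both quantities are polynomials in $\omega$ and $1/\Delta$. Both are nonzero when $Y(s)=s$ and $\phi_i(t)=t^2+t^3$. Let $P$ be the product of their numerators with $\Delta P_*$. This is a nonzero polynomial.

Fix a point $s$, and translate the coordinates so that $s=0$ and $T(0)=0$. Define

$$c_i=(q_{ei}-q_{0i})_{e=1}^n,\qquad \phi_i=\begin{cases}q_{0i}&\text{if }\kappa=1,\\ q_{n+1,i}-q_{0i}&\text{if }\kappa=0,\end{cases}$$

with the values at $0$ subtracted. The Taylor coefficients of $\omega=(c_i,\phi_i)_i$ up to degree $N+1$ are the image of $J_q^{N+1}(s)$ under a fixed surjective linear map. Let $P_\kappa$ be the composition of $P$ with this map. Then $P_\kappa\neq0$.

By (F3), it suffices to show that $DT(0)$ is monomial whenever $P_\kappa(J_q^{N+1}(0))\ne0$.

**Step 2: a second presentation.** Put $F=F_\omega$ and $\tilde Y=Y\circ T^{-1}$. Up to a constant, $Y=(L_1,\dots,L_n)$. So $\tilde Y$ is additive by (F1) or (F2), and we write $\tilde Y(z)=\sum_j\tilde c_j(z_j)$.

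If $\kappa=0$, then $F\circ\tilde Y=L_{n+1}\circ T^{-1}+\text{const}$, which is additive. If $\kappa=1$, the change of variables formula turns (6) into

$$F\circ\tilde Y=\log\tilde p_0-\log|\det D\tilde Y|+\text{const},$$

and $\log\tilde p_0$ is additive by (F2). In both cases we obtain a presentation $\tilde\omega=(\tilde c_j,\tilde\phi_j)_j$ with $F_{\tilde\omega}=F$. Moreover,

$$DT(0)=D\tilde Y(0)^{-1}DY(0). \tag{7}$$

By the choice of $P$, Lemma 6 applies, and we reparametrize $\tilde\omega$ to make it smooth. This only rescales the rows of the right-hand side of (7). We then truncate both presentations at degree $N+1$ and keep the same notation. Now $\omega,\tilde\omega\in\Omega$, $\Phi(\omega)=\Phi(\tilde\omega)$ and $P_*(\omega)\ne0$.

**Step 3: comparison of tangent spaces.** Deform $\omega$ to $(c_i+\epsilon\eta_i,\ \phi_i+\epsilon\chi_i)_i$, and let $\dot F$ be the derivative of the resulting germ at $\epsilon=0$. Differentiating (6) gives

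$$\dot F\circ Y=\sum_{i=1}^n\Big[\chi_i(s_i)-(\nabla F_\omega\circ Y)\cdot\eta_i(s_i)-\kappa\,\lambda_i\cdot\eta_i'(s_i)\Big]+\text{const},$$

where $\lambda_i$ is the $i$th row of $(DY)^{-1}$. For each $i$, let $g_{i1},\dots,g_{i,2n+1}$ be the Taylor polynomials of $1$, of the entries of $\nabla F_\omega\circ Y$, and of the entries of $\lambda_i$. With $W$ as in Lemma 8, we have shown that

$$G\circ Y\in W\pmod{\mathfrak m^{N+1}}\qquad\text{for every }G\in\operatorname{Im}d\Phi_\omega. \tag{8}$$

Now deform $\tilde\omega$ by adding $\epsilon t^k$ to $\tilde\phi_j(t)$, where $1\le k\le N$. The derivative of $F_{\tilde\omega}$ is the $k$th power of the $j$th coordinate of $\tilde Y^{-1}$. By Lemma 7, its Taylor polynomial lies in $\operatorname{Im}d\Phi_\omega$.

Let $\zeta$ be the $j$th coordinate of $\tilde Y^{-1}\circ Y$. By (8), $\zeta,\dots,\zeta^N\in W$, and also $1\in W$. Lemma 8 shows that row $j$ of $D\tilde Y(0)^{-1}DY(0)$ has at most one nonzero entry. This holds for every $j$, and the matrix is invertible. Hence $DT(0)$ is monomial. ∎

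### A.2 Proof of Lemma 6

It suffices to make $c=c_1$ smooth by a reparametrization in the first index. The other curves are handled in the same way, and (6) then shows that the $\phi_i$ are smooth. We work on a cube around $0$ on which $Y$ is a diffeomorphism and (6) holds.

**Case $\kappa=0$.** For small $\delta>0$ and $j\ge2$, put $w_j=c_j(\delta)$ and

$$G_j(y)=F(y+w_j)-F(y)-F(w_j).$$

By (6), $G_j(c(t))=0$ for small $t$. Also,

$$\nabla G_j(0)=\delta\,D^2F(0)c_j'(0)+o(\delta).$$

These $n-1$ gradients are independent for small $\delta$, so the common zero set of the $G_j$ is a smooth curve near $0$. Since $c$ is a regular $C^1$ parametrization of that curve, a reparametrization makes it smooth.

**Case $\kappa=1$.** Reparametrize with the inverse of $t\mapsto\int_0^t\exp\phi_1$, so that $\phi_1=0$. Let $\Sigma$ be the $C^1$ hypersurface of points $w=\sum_{j\ge2}c_j(s_j)$. Expanding the determinant in (6) along its first column gives

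$$\nu(w)\cdot c'(t)=\exp\big(-F(c(t)+w)\big),\qquad w\in\Sigma, \tag{9}$$

where $\nu(w)$ is a nonzero normal to $\Sigma$ at $w$ that does not depend on $t$.

Let $E$ be the space of vectors orthogonal to every $\nu(w)$. Fix $v\in E$ and $w\in\Sigma$. Near $w$, the hypersurface is the graph of a $C^1$ function over its tangent plane, and the derivative of this function in the direction $v$ vanishes identically. So for small $\delta$, the point $w+\delta v$ lies in $\Sigma$, and $\nu(w+\delta v)$ is a multiple of $\nu(w)$.

By (9), the difference $F(c(t)+w+\delta v)-F(c(t)+w)$ is then independent of $t$. Differentiating in $\delta$ shows that $\partial_vF(c(t)+w)$ and $\partial_v^2F(c(t)+w)$ are independent of $t$. In particular,

$$\nabla\partial_vF(c(t)+w)\cdot c'(t)=0,\qquad v\in E,\ w\in\Sigma. \tag{10}$$

We claim that the vectors $\nu(w)$ and $\nabla\partial_vF(w)$, for $w\in\Sigma$ and $v\in E$, span $\mathbb R^n$. A vector $v_0$ orthogonal to all of them lies in $E$ and satisfies $\partial_{v_0}^2F=0$ on $\Sigma$. Since $\partial_{v_0}^2F(c(t)+w)$ is independent of $t$, it vanishes on a neighbourhood of $0$. Thus $D^3F(0)[v_0,v_0,\cdot]=0$, and so $v_0=0$.

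We can therefore choose $n$ of the linear equations (9) and (10) whose coefficient vectors are independent at $t=0$. Solving them gives $c'(t)=X(c(t))$ with $X$ smooth near $0$. Hence $c$ is smooth near $0$. ∎

### A.3 Proof of Lemma 7

We use the Jacobian criterion: rational functions over a field of characteristic zero are algebraically independent if and only if their differentials are linearly independent over the field of rational functions.

Let $\rho$ be the generic rank of $d\Phi$. Order the components so that the Jacobian of $\Phi_1,\dots,\Phi_\rho$ has a $\rho\times\rho$ minor $\mu\not\equiv0$. For each $k>\rho$ there is a nonzero polynomial $R_k$ with

$$R_k(\Phi_1,\dots,\Phi_\rho,\Phi_k)=0\quad\text{on }\Omega. \tag{11}$$

Choose $R_k$ of least degree in its last variable. This degree is positive, and the derivative $R_k'$ in that variable satisfies $R_k'\circ\Phi\not\equiv0$. Let $P_*$ be the numerator of $\mu\prod_{k>\rho}R_k'\circ\Phi$.

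Suppose $P_*(\omega)\ne0$, and put $y=\Phi(\omega)$. The linear forms $dR_k(y)$ are independent, so their common kernel has dimension $\rho$. By (11), this kernel contains $\operatorname{Im}d\Phi_{\tilde\omega}$ for every $\tilde\omega\in\Phi^{-1}(y)$. It equals $\operatorname{Im}d\Phi_\omega$ because $\mu(\omega)\ne0$. ∎

### A.4 Proof of Lemma 8

Suppose the linear part involves two variables. Set all the other variables to zero, and rescale the remaining two, now called $x$ and $y$, so that $\zeta=x+y+\text{higher terms}$. The image of $W$, still denoted $W$, has the form $U+V+E$. Here $U$ is an $\mathbb R[x]$-module with $r$ generators, $V$ is an $\mathbb R[y]$-module with $r$ generators, and $\dim E\le(n-2)r$.

**A lower bound on the number of relations.** For a subspace $H$ of $\mathbb R[x,y]/\mathfrak m^{N+1}$, let $H_k$ consist of the degree-$k$ parts of the elements of $H\cap\mathfrak m^k$. Then $\dim H=\sum_{k=0}^N\dim H_k$. Since $\zeta^k\in W$, we have $(x+y)^k\in W_k$. Let $\delta_k$ be the dimension of the kernel of the addition map

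$$U_k\oplus V_k\oplus\mathbb R\,(x+y)^k\to W_k.$$

Summing over $k$ gives

$$\dim U+\dim V+(n-2)r\ \ge\ \dim W\ \ge\ \dim U+\dim V+N+1-\sum_{k=0}^N\delta_k .$$

By the choice of $N$,

$$\sum_{k=0}^N\delta_k\ge r(2r+1)+1. \tag{12}$$

**An upper bound.** The space $U_N=U\cap\mathfrak m^N$ is a submodule of $U$. As $\mathbb R[x]$ is a principal ideal domain, it has at most $r$ generators. It is annihilated by $x$, so $\dim U_N\le r$. Likewise $\dim V_N\le r$. We also have $x^{N-k}U_k\subseteq U_N$ and $y^{N-k}V_k\subseteq V_N$.

Substitute $(x,y)=(1,t)$. Bases of $U_N$ and $V_N$ become polynomials $u_1,\dots,u_a$ and $v_1,\dots,v_b$ of degree at most $N$. By the inclusions above, $\delta_k$ is at most the dimension of the space of linear relations among the $d=a+b+1\le2r+1$ functions

$$u_1,\dots,u_a,\qquad t^{k-N}v_1,\dots,t^{k-N}v_b,\qquad(1+t)^k\qquad(t>0). \tag{13}$$

For $k=2N+2$, these are linearly independent polynomials. Indeed, only the last contains $t^{N+1}$, and the first two groups involve disjoint sets of monomials. Their Wronskian is therefore nonzero at some $t_0>0$.

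For general $k$, let $M(k)$ be the Wronski matrix of (13) at $t_0$, with the columns of the second group divided by $t_0^k$ and the last column divided by $(1+t_0)^k$. The row of $l$th derivatives consists of polynomials in $k$ of degree at most $l$. So $\det M(k)$ is a nonzero polynomial in $k$ of degree at most $d(d-1)/2\le r(2r+1)$.

At each $k\in\{0,\dots,N\}$ the matrix has corank at least $\delta_k$, so its determinant vanishes there to order at least $\delta_k$. Hence $\sum_k\delta_k\le r(2r+1)$, which contradicts (12). ∎

## Appendix B. Proof of Proposition 2

Let $X\not\equiv0$ be a smooth, compactly supported vector field with $DL\,X=0$. Let $T\ne\mathrm{id}$ be its flow at a small time. This map is not trivial, because for $n\ge2$ a trivial map that is the identity outside a compact set is the identity. Since $L\circ T^{-1}=L$, the function $h=T\circ f^{-1}$ is a ratio solution. If also $\operatorname{div}(p_0X)=0$, then $\tilde p_0=p_0$, and $h$ is an independent solution.

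**(a)** Choose an open set on which $DL$ has constant rank. If the rank is at most $n-1$, there are local coordinates $y$ in which $L$ does not depend on $y_1$. Take $X=\chi\,\partial_{y_1}$, where $\chi$ is a bump function.

If the rank is at most $n-2$, we can arrange that $L$ depends on neither $y_1$ nor $y_2$. Let $w$ be the density of $p_0$ in these coordinates, and take

$$X=w^{-1}(\partial_{y_2}\chi,\,-\partial_{y_1}\chi,\,0,\dots,0).$$

Then $\operatorname{div}(wX)=0$. Both claims follow, since the rank is at most $m$.

**(b)** Define a vector field $V$ by $V\cdot v=\det(\nabla L_1,\dots,\nabla L_{n-1},v)$. Then $DL\,V=0$. Also $\operatorname{div}V=0$, because $dL_1\wedge\dots\wedge dL_{n-1}$ is closed.

Choose $c$ strictly between the two maxima, and a smooth function $g$ that vanishes on $(-\infty,c]$ and is positive elsewhere. Put $\chi=g(\xi\cdot L)$ on $B$ and $\chi=0$ outside $B$. Then $\chi$ is smooth and $V\cdot\nabla\chi=0$. So $X=\chi V/p_0$ has the required properties unless it vanishes identically. In that case $DL$ has rank at most $n-2$ on the nonempty open set $\{\chi>0\}$, and the construction in (a) applies.

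**(c)** For any invertible matrix $A$, the map $T=AL$ makes $L\circ T^{-1}$ linear, and hence additive. Choose $A$ so that $A\,DL(0)$ is not monomial.

**Failure of genericity.** A Gaussian model with $p_0=\mathcal N(0,I)$ and $p_1=\mathcal N(0,I/2)$ satisfies the hypothesis of (b). So do its perturbations (5) for all small $\theta$.

For (c), let $p_0=\mathcal N(0,I)$, and let $p_e$ be its translate by the $e$th unit vector. Then $DL=I$. For all small $\theta$, the perturbed model has $\sup\|DL-I\|<1$, so $L$ is still a diffeomorphism.

In each case the property fails on an open set of $\theta$, whatever the value of $K$. A generic property would hold for almost every $\theta$. ∎

## Appendix C. Proofs of Theorem 3 and Proposition 4

By (B2), for each $i$ we can choose $\xi_i\perp\alpha_i,\beta_i$ with $\xi_i\cdot\beta_k\ne0$ for all $k\ne i$. The critical set of $\xi_i\cdot L$ is then a line $\ell_i$ parallel to the $i$th axis.

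**Lemma 9.** *Assume (B2), and let $h$ be a ratio solution. After composing $h$ with a trivial $C^1$-diffeomorphism, we have $L\circ T=L$, and $T$ fixes every point of every $\ell_i$.*

### C.1 Proof of Theorem 3

Normalize $T$ by Lemma 9. We show that $T$ is the identity.

By (B1), the matrix with columns $\beta_i$ has a left inverse. Applying it to $L\circ T=L$ gives $Q\circ T=Q$, where

$$Q(s)=Cs+\tfrac12(s_1^2,\dots,s_n^2)$$

for some matrix $C$. With $z=T(s)$, this reads

$$\Big(C+\operatorname{diag}\frac{z+s}2\Big)(z-s)=0. \tag{14}$$

Thus $|z_k^2-s_k^2|\le2\|C\|(|z|+|s|)$. Summing over $k$ gives $|z|\le|s|+2n\|C\|$, and so $z_k^2=s_k^2+O(1+|s|)$.

For sufficiently large $R>2\|C\|$, it follows that $z_k\ne0$ on the open convex set

$$\Gamma_k=\{s:\ s_k>R,\ |s|<2ns_k\}.$$

This set meets $\ell_k$, where $z_k=s_k>0$. Hence $z_k>0$ throughout $\Gamma_k$. The open set $\bigcap_k\Gamma_k$ contains $(2R,\dots,2R)$. On it, every $(z_k+s_k)/2$ exceeds $\|C\|$, so the matrix in (14) is invertible and $T(s)=s$.

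Next, $T$ permutes the regular points in each fibre of $Q$. By Bézout's theorem, a fibre has at most $2^n$ regular points. Regular points are dense in $\mathbb R^n$, so the iterate $T^p$ is the identity for $p=(2^n)!$.

Let $O$ be the interior of the fixed set of $T$, which we have shown to be nonempty. At a point of its closure, $T(s)=s$ and $DT(s)=I$. The map $H=p^{-1}\sum_{k=0}^{p-1}T^k$ then has $DH(s)=I$, so it is injective near $s$. Since $H\circ T=H$, the map $T$ is the identity near $s$. Thus $O$ is closed as well as open, and $O=\mathbb R^n$.

Finally, let $m=n\ge3$. Conditions (B1) and (B2) hold outside a proper algebraic subset of the vectors $(\alpha_i,\beta_i)_i$. Given environment $0$, these vectors are smooth coordinates for the remaining means and variances. This proves the last assertion. ∎

### C.2 Proof of Proposition 4

Let all means be zero, and let $p_0=\mathcal N(0,I)$. In environment $e=1,\dots,n-1$, give $s_e$ variance $2$, $s_n$ variance $2/3$, and the other sources variance $1$. Then

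$$L_e=(s_e^2-s_n^2)/4+\text{const}.$$

Condition (B2) holds because $n\ge3$, and $\ell_i$ is the $i$th axis. Let $h$ be an independent solution, normalized by Lemma 9.

Up to a constant, $\xi_i\cdot L$ is a quadratic form with kernel $\ell_i$, and $T$ preserves it. At $s\in\ell_i$, the matrix $DT(s)$ therefore preserves this form and is the identity on $\ell_i$. Hence $|\det DT(s)|=1$. So the additive functions $\log\tilde p_0$ and $\log p_0$ agree on all the axes, and therefore everywhere. That is, $T$ preserves $p_0$.

Fix $k$, and put $t=s_k$ and $y_j=s_j^2-s_k^2$ for $j\ne k$. The map $T$ preserves $y$, so it permutes the components of the set where all $y_j>0$. On each component, $(t,y)$ are coordinates ranging over $\mathbb R\times(0,\infty)^{n-1}$. In these coordinates $p_0$ has a density $w(t,y)$ that is the same for every component. As a function of $t$, it is positive, even and integrable.

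Thus $T$ has the form $(t,y)\mapsto(g_y(t),y)$, where $g_y$ is a diffeomorphism of $\mathbb R$ preserving $w(t,y)\,dt$. Comparing distribution functions gives $g_y(t)=\pm t$.

As $k$ varies, these regions cover a dense set. So $T_j(s)^2=s_j^2$ for all $j$ and $s$. Since $T_j$ is $C^1$, it equals $s_j$ or $-s_j$ identically, and $T$ is trivial. ∎

### C.3 Proof of Lemma 9

Write $L\circ T^{-1}(z)=\sum_j\tilde\gamma_j(z_j)$. The set $T(\ell_i)$ is the critical set of $\xi_i\cdot L\circ T^{-1}$, which is the product of the closed sets $\{\xi_i\cdot\tilde\gamma_j'=0\}$. This product is homeomorphic to $\mathbb R$. So one factor, with index $\pi(i)$ say, is $\mathbb R$, and the others are points.

Restricting $T_{\pi(i)}$ to $\ell_i$, parametrized by $s_i$, gives a $C^1$-diffeomorphism $\tau_i$ of $\mathbb R$ with

$$\tilde\gamma_{\pi(i)}\circ\tau_i=\gamma_i+\text{const}.$$

The values of $\tilde\gamma_{\pi(i)}'$ therefore span $\operatorname{span}(\alpha_i,\beta_i)$. These spaces are distinct by (B2), so $\pi$ is a permutation.

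Replace $T$ by $(\tau_i^{-1}\circ T_{\pi(i)})_{i=1}^n$. Then $L\circ T^{-1}=L+\text{const}$, so $T(\ell_i)=\ell_i$. On $\ell_i$ we have $T_i(s)=s_i$, so $\ell_i$ is fixed pointwise. Evaluating at a fixed point shows that the constant is zero. ∎

## Appendix D. Proof of Theorem 5

Fix a point $s$ as in (C2), and choose finitely many environments on which all the stated independences hold. Then $\gamma_1',\dots,\gamma_n',\gamma_i'',\gamma_j''$ are independent vectors at $s$ for all $i\ne j$.

Choose a linear map $\Pi:\mathbb R^m\to\mathbb R^n$ such that $\Pi L$ is a local diffeomorphism at $s$. Near $s$, we have $L=G\circ\Pi L$ for a $C^2$ map $G$. Differentiating twice gives

$$D^2G[\Pi\gamma_i',\Pi\gamma_l']=\delta_{il}\,k_i,\qquad k_i:=\gamma_i''-DG\,\Pi\gamma_i''.$$

The image of $DG$ is the span of the $\gamma_l'$, so the vectors $k_i$ are pairwise linearly independent.

By (F1), $L\circ T^{-1}(z)=\sum_j\tilde\gamma_j(z_j)$ with each $\tilde\gamma_j$ of class $C^1$. Hence

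$$DG\big(\Pi L(T^{-1}z)\big)\,\Pi\tilde\gamma_j'(z_j)=\tilde\gamma_j'(z_j).$$

Differentiating in $z_l$ for $l\ne j$ gives $D^2G[\Pi\tilde\gamma_j',\Pi\tilde\gamma_l']=0$. With $J=DT(s)^{-1}$ we have $\tilde\gamma_j'=\sum_iJ_{ij}\gamma_i'$, and therefore

$$\sum_iJ_{ij}J_{il}\,k_i=0\qquad(j\ne l).$$

So $J^\top\Lambda_\xi J$ is diagonal for every $\xi\in\mathbb R^m$, where $\Lambda_\xi=\operatorname{diag}(\xi\cdot k_i)$. By pairwise independence, we can choose $\xi$ and $\eta$ such that $\Lambda_\xi$ is invertible and $\Lambda_\xi^{-1}\Lambda_\eta$ has distinct diagonal entries. The matrix

$$(J^\top\Lambda_\xi J)^{-1}(J^\top\Lambda_\eta J)=J^{-1}\Lambda_\xi^{-1}\Lambda_\eta J$$

is diagonal, so the columns of $J$ are eigenvectors of $\Lambda_\xi^{-1}\Lambda_\eta$. Thus $J$ is monomial, and (F3) completes the proof. ∎
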